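# Verifying Distribution Properties from a Public Digest

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted prover can convince a verifier that an unknown distribution over $[N]$ is close to having a label-invariant property. The verifier needs about $\sqrt N$ samples for this, and each new verifier pays again. Can the cost be paid once, on behalf of everyone?

We study a trusted *curator* who draws $m$ samples and publishes a $b$-bit digest before any property or prover is chosen. Cheating provers can read the digest too. For $m\le N$, $b\ge\log N$ and constant accuracy, we show that the number of samples a verifier still needs is

$$\widetilde\Theta\left(\min\left\{\sqrt N,\ \frac{N}{\min\{b,m\}},\ \Big(\frac Nm\Big)^2\right\}\right).$$

A short digest is therefore useless until $m\approx N^{3/4}$. Past that point, one published number gives a 2-message proof system for every label-invariant property, with $\widetilde O((N/m)^2)$ samples and communication. The underlying histogram protocol has a quasi-linear time prover. For short digests and $m\le N/\log^2N$, our bounds match up to constant factors, including the dependence on the accuracy.

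## 1 Introduction

Suppose that many parties want to check claims about the same unknown distribution $D$ over $[N]$, such as its entropy, its support size or its distance from uniform. How much data does each of them need?

A party working alone needs $\Theta(N/\log N)$ samples [VV11]. Chiesa and Gur [CG18] proposed enlisting an untrusted prover. Herman and Rothblum showed that $\widetilde O(\sqrt N)$ samples and communication then suffice for every *label-invariant* property, meaning one that is closed under permutations of the domain [HR22]. They later achieved this with a quasi-linear time prover [HR23]. No protocol can do with $o(\sqrt N)$ samples [CG18].

It is tempting to let a trusted body collect the samples once and publish what verifiers need. The protocol of [HR23] shows the difficulty. Its first test hides true samples among uniform decoys. Its second test counts collisions with samples that the prover never sees. Both rely on secrecy, and both are organized by probability tags that the prover supplies. A publication is not secret, and it is made before there is a prover to ask. This leads to our question:

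*How much of the cost of verification can be paid in advance, in public, and without a prover?*

### 1.1 This Work: Proofs with a Public Digest

In an *$(m,b,k)$-proof system*, a curator draws $m$ samples from $D$ and publishes $b$ bits. A verifier reads these bits, draws $k$ samples of its own, and interacts with a prover who knows both $D$ and the digest. It should accept if $D$ is $\varepsilon_c$-close to the property in statistical distance, and reject if $D$ is $(\varepsilon_c+\rho)$-far from it. Let $k^*(N,m,b,\rho)$ be the least $k\geq1$ that suffices for every label-invariant property and every $\varepsilon_c$.

**Theorem 1.1** (Main result: the value of a public digest)**.** *For every constant $\rho\in(0,1/8]$, all $1\le m\le N$ and all $b\ge\log N$,*

$$k^*(N,m,b,\rho)=\widetilde\Theta\left(\min\left\{\sqrt N,\ \frac{N}{\min\{b,m\}},\ \Big(\frac Nm\Big)^2\right\}\right).$$

For example, take $m=N^{0.9}$, far too few samples to estimate the entropy. A digest of $\log N$ bits lowers each verifier's cost from $N^{0.5}$ to about $N^{0.2}$. Longer digests give no polynomial improvement until they reach $N^{0.8}$ bits. Publishing the whole sample gives $N^{0.1}$.

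**One number suffices.** As in [HR23], our verifiers obtain a verified histogram. In a *$\sigma$-histogram protocol*, the verifier either rejects or outputs a distribution $Q$, described up to relabeling. It rejects the honest prover with probability at most $0.1$. Against any prover, the probability that it outputs a $Q$ at distance more than $\sigma$ from every relabeling of $D$ is at most $0.1$.

**Theorem 1.2** (A one-number digest)**.** *Let $N^{0.7}\le m\le N$ and $N^{-1/60}\le\sigma\le1$. There is a 2-message $\sigma$-histogram protocol with the following complexities.*

- *The curator draws $m$ samples, runs in time $\widetilde O(m)$, and publishes at most $\log N$ bits.*
- *The verifier draws*
$$k=O\left(\frac1{\sigma^4}\left(\Big(\frac{N}{m\log N}\Big)^2+\log^2N\right)\right)$$
*samples. Its running time and the communication are $\widetilde O(k)$.*
- *The honest prover uses $\widetilde O(N/\sigma^2)$ samples and time.*

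The digest does not depend on the property. Its only job is to approximate a certain real number $\Phi(D)$. Once it does, any number of verifiers can use it, and soundness survives even if the curator's whole sample leaks.

**A matching lower bound.** The next theorem places no limit on rounds, communication or computation, and the digest can be any randomized function of the curator's sample.

**Theorem 1.3** (Lower bound)**.** *Let $1\le m\le N/\log^2N$, $b\ge1$ and $N^{-1/100}\le\rho\le1/8$. There is an $\varepsilon_c$ such that every $(m,b,k)$-proof system with $k\ge1$ for the property $\{U_N\}$, with distances $\varepsilon_c$ and $\varepsilon_c+\rho$, has*

$$k=\Omega\left(\min\left\{\frac{\sqrt N}{\rho^2},\ \Big(\frac{N}{\rho^2m\log N}\Big)^2,\ \frac{N}{\min\{b,m\log N\}\cdot\log^2N}\right\}\right).$$

Here $U_N$ is the uniform distribution. At constant accuracy the bound also holds for entropy and support size (Section 7.4). For short digests the two theorems leave only a constant-factor gap.

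**Corollary 1.4.** *For $m$ and $\rho$ as in Theorem 1.3, and $\log N\le b\le N^{2/5}$,*

$$k^*(N,m,b,\rho)=\Theta\left(\min\left\{\frac{\sqrt N}{\rho^2},\ \frac{N^2}{\rho^4m^2\log^2N}\right\}\right).$$

**Comparison to known results.** The two ends of the tradeoff were known: about $\sqrt N$ verifier samples with no curator [CG18, HR22, HR23], and none once the curator has $\Theta(N/\log N)$ samples and can publish the histogram itself [VV11]. To our knowledge, the range in between has not been studied. The $N/\min\{b,m\}$ upper bound is an unbalanced form of the collision test of [HR23]. Our main contributions are the $(N/m)^2$ protocol and the lower bound against arbitrary digests.

### 1.2 Further Related Work

Other ways around the $\sqrt N$ barrier change the oracle or the task. Biswas et al. [BBCS26] give the verifier conditional samples. Canonne et al. [CPS+25] verify farness from uniformity with constantly many samples, and raise the possibility of reusable certificates in a cryptographic setting. Further work treats general properties [HR24], public coins [Her24] and the prover's sample complexity [HR25]. Ngo and Kim [NK26] study public certificates for statistical query algorithms, which are issued by the untrusted party.

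Using one trusted average to make one-sided proofs tight is an idea of Feigenbaum and Fortnow [FF93]. It was developed by Bogdanov and Trevisan [BT06], and by Haitner, Mahmoody and Xiao [HMX10], who verify histograms of distributions given by circuits. In our setting the average must itself be learned from few samples, and this constraint determines the tradeoff.

Our score is a proper scoring rule [Sav71], written as a mixture of threshold rules [Sch89]. We take the decoys from [HR23], use hashing in the spirit of [GS86], and use Birgé's buckets [Bir87]. Polynomial estimators and moment-matching priors are standard in property estimation [VV11, JVHW15, WY16].

Two known tradeoffs resemble ours. The lower bound of [CJKL22] for tolerant testing contains the term $(N/\log N)\cdot\varepsilon_1/\varepsilon_2^2$, which has the shape of our curve when $\varepsilon_1=k^{-1/2}$. Memory and samples trade off with product about $N$ in uniformity testing [DGKR19]. Neither setting has a prover who chooses its claim after seeing a digest.

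## 2 Technical Overview

### 2.1 The Protocol Behind Theorem 1.2

**A game whose value is known.** Ask the prover to mark the pairs $(x,\theta)$ with $\theta<D(x)$. Pay it $K(\theta)(D(x)-\theta)$ for each marked pair, where $K$ is a positive weight function. Truthful marking is optimal, and earns

$$\Phi(D)=\sum_x\int_0^{D(x)}K(\theta)(D(x)-\theta)\,d\theta.$$

The verifier can estimate the payment, using samples for the term $D(x)$ and decoys for the term $\theta$. What it lacks is the optimum $\Phi(D)$, and this is the number that the curator publishes. If $K(\theta)\gtrsim1/(\theta+1/N)$, a prover who earns within $\sigma^2$ of the optimum has marked the right region up to area $O(\sigma)$. That region determines the histogram.

**Choosing the weights.** Estimating the payment takes $W^2/\sigma^4$ samples, where $W=\int K$. The cheapest choice, $K(\theta)=1/(\theta+1/N)$, makes $\Phi$ a smoothed negative entropy, which the curator cannot estimate. We instead use a $K$ that varies only on scales above $1/(m\log N)$, so that $\Phi$ has an unbiased estimator of small variance. Since $K(0)\gtrsim N$, this gives $W\approx N/(m\log N)$.

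**Short messages.** Hiding a heavy sample among explicit uniform decoys takes many decoys. We hash the pairs $(x,\theta)$ instead. A query is one hash value, and the answer lists the few marked pairs with that value.

### 2.2 The Lower Bound

The cheating prover claims that the light elements have equal probabilities, when in fact they vary by a factor $1\pm\varepsilon$. To fool the curator, we match $\Theta(\log N)$ moments by altering heavy elements of total mass $O(\varepsilon^2\alpha)$, where $\alpha\approx m\log N/N$. We then bury the altered elements among correctly described heavy elements of constant total mass. The verifier must now detect a bias of $O(\varepsilon^2\alpha)$, which takes $\Omega(\varepsilon^{-4}\alpha^{-2})$ samples.

Collisions between the curator's sample and the verifier's sample can still expose the lie. However, each of the curator's counts influences the verifier's sample with probability only $\widetilde O(k/N)$. A $b$-bit digest therefore carries only $\widetilde O(bk/N)$ bits of information about that sample, given the prover's claim.

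### 2.3 Organization of the Paper

Section 3 fixes definitions. Section 4 implements the game, Section 5 gives two ways to obtain $\Phi(D)$ from a digest, and Section 6 combines them. Section 7 proves the lower bound.

## 3 Preliminaries

Logarithms are base 2, and $\widetilde O,\widetilde\Theta$ hide powers of $\log N$. We assume that $N$ is sufficiently large. We write $\Delta_{SD}$ for statistical distance, and $\Delta_{RL}(D,Q)$ for the least statistical distance between $D$ and a relabeling of $Q$.

**Definition 3.1.** An $(m,b,k)$-proof system for a property $\mathcal P$ with distances $\varepsilon_c<\varepsilon_f$ consists of a randomized curator and a private-coin verifier. The curator maps $m$ samples from $D$ to a string $\mathsf{dig}\in\{0,1\}^b$. The verifier receives $\mathsf{dig}$ and $k$ fresh samples. The prover receives $D$ and $\mathsf{dig}$.

- **Completeness.** If $\Delta_{SD}(D,\mathcal P)\le\varepsilon_c$, some prover is accepted with probability at least $2/3$.
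- **Soundness.** If $\Delta_{SD}(D,\mathcal P)\ge\varepsilon_f$, every prover is accepted with probability at most $1/3$.

Probabilities are over all samples and coins, including the curator's.

**Definition 3.2** (Kernel and potential)**.** For $W\ge\log N$, a continuous function $K$ on $[0,1]$ is a *$W$-kernel* if

$$\frac1{20(\theta+1/N)}\le K(\theta)\le\min\Big\{N,\frac W\theta\Big\}\log N\qquad\text{and}\qquad\int_0^1K\le W.$$

Put $\varphi(p)=\int_0^pK(\theta)(p-\theta)\,d\theta$. The *potential* of $D$ is $\Phi(D)=\sum_x\varphi(D(x))\in[0,W]$.

Our kernels are short sums of polynomials times exponentials. All integrals that we need can thus be evaluated to any inverse-polynomial precision in $\mathrm{polylog}(N)$ time, and we ignore these rounding errors.

In Sections 4–6, $N^{-1/60}\le\sigma\le1$ and $\tau=\sigma/10^5$.

## 4 The Listing Protocol

### 4.1 Protocol Description

Fix a $W$-kernel $K$. Let $T$ be the least power of two with $T\ge100N\log N/\tau^2$, and set

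$$L=\log T,\qquad k_0=\lceil2000W^2/\tau^4\rceil,\qquad\ell=k_0\lceil L\log N\rceil^2,\qquad\beta=k_0/\ell\le1/2.$$

For $j\in\mathbb Z_T=\{0,\dots,T-1\}$, let $I_j=[j/T,(j+1)/T)$ and

$$w_j=\int_{I_j}K(\theta)\,d\theta,\qquad c_j=\int_{I_j}\theta K(\theta)\,d\theta,\qquad w=\sum_jw_j\le W.$$

A *cell* is a pair $(x,j)\in[N]\times\mathbb Z_T$. Its *value* is $v(x,j)=D(x)w_j-c_j$.

Partition $[0,1]$ from left to right into intervals $J_1,\dots,J_R$. The interval that starts at $\theta$ has length $\lfloor T\tau(\theta+1/N)\rfloor/T$, and the last one is truncated. Then $R=O(\log N/\tau)$. For a distribution $Q$, define the vector $H(Q)$ by

$$H_r(Q)=\sum_x\big|J_r\cap[0,Q(x))\big|.$$

**Claim 4.1.** $2\Delta_{RL}(D,Q)\le\|H(D)-H(Q)\|_1+2\tau$.

*Proof.* Let $n_D(\theta)=\sum_x\mathbb 1[\theta<D(x)]$, so that $H_r(D)=\int_{J_r}n_D$. Sorting both distributions shows that $2\Delta_{RL}(D,Q)\le\int|n_D-n_Q|$. Replace $n_D$ by its average on each $J_r$. The summand of $x$ changes only on the interval containing $D(x)$, and by at most $\frac\tau2(D(x)+1/N)$ in $L_1$. So $n_D$ moves by at most $\tau$, and likewise $n_Q$. The averaged functions are at distance $\|H(D)-H(Q)\|_1$. ∎

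> **Protocol 4.1.1: Listing Protocol**
>
> 1. **V:** Choose an $L$-wise independent function $g:[N]\to\mathbb Z_T$. Say that $(x,j)$ *lies over* $g(x)+j \bmod T$. Independently for each $i\in[\ell]$:
>    - With probability $\beta$, query $i$ is *real*. Draw $x_i\sim D$, draw $j_i=j$ with probability $w_j/w$, and set $y_i=g(x_i)+j_i$.
>    - Otherwise query $i$ is a *decoy*, and $y_i$ is uniform in $\mathbb Z_T$.
>
>    Send $g$ and $y_1,\dots,y_\ell$.
> 2. **P:** Let $\widehat D$ be the empirical distribution of $T$ samples. For each $i$, send the set $A_i$ of cells $(x,j)$ over $y_i$ with $j<T\widehat D(x)$. Form $Q$ by averaging the values of $\widehat D$ that lie in the same $J_r$. Send $Q$ as at most $R$ values with their multiplicities.
> 3. **V:** Reject unless $Q$ describes a distribution over $[N]$ and each $A_i$ is a set of at most $L$ cells over $y_i$. Compute
> $$S=\frac{w}{\beta\ell}\,\#\{i\text{ real}:(x_i,j_i)\in A_i\}-\frac{T}{(1-\beta)\ell}\sum_{i\text{ decoy}}\ \sum_{(x,j)\in A_i}c_j,$$
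> $$\widehat H_r=\frac1{(1-\beta)\ell}\sum_{i\text{ decoy}}\#\{(x,j)\in A_i:I_j\subseteq J_r\}.$$
> Reject if $\|\widehat H-H(Q)\|_1>\tau$. Otherwise return $(Q,S)$.

The verifier decides which queries are real before it samples, and rejects if there are more than $2k_0$ of them. This has probability $o(1)$ and cannot hurt soundness, so we analyze the protocol without this cap.

The communication and the verifier's time are $\widetilde O(k_0)$. The honest prover hashes its $T$ cells once and answers by table lookup, in total time $\widetilde O(T+k_0)$.

**Lemma 4.2.** *For every $D$, Protocol 4.1.1 satisfies the following.*

- ***Completeness.*** *With the honest prover, with probability at least $0.95$ the verifier does not reject and $S\ge\Phi(D)-\tau^2$.*
- ***Soundness.*** *With any prover, the probability that the verifier returns $(Q,S)$ with $S\ge\Phi(D)-3\tau^2$ and $\Delta_{RL}(D,Q)>\sigma$ is at most $0.05$.*

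### 4.2 Proof of Lemma 4.2

Write $S=\sum_iS_i$, where $S_i$ is the contribution of query $i$. We have $Tc_j\le W\log N$. Hence, for every fixed $g$, if the lists have size at most $L$ then

$$\sum_i\mathbb E[S_i^2]\le\frac{W^2}{\beta\ell}+\frac{4L^2W^2\log^2N}{\ell}\le\frac{5W^2}{k_0}\le\frac{\tau^4}{400}.\tag{1}$$

For a set of cells $\Gamma$, let $\Gamma(y)$ be its cells over $y$. Let $H_r^\Gamma=\frac1T\#\{(x,j)\in\Gamma:I_j\subseteq J_r\}$, and let $\widehat H^\Gamma$ be the statistic $\widehat H$ computed from the answers $A_i=\Gamma(y_i)$.

**Claim 4.3.** *Fix $\Gamma$ with $|\Gamma|\le2T$. With probability $1-o(1)$, we have $|\Gamma(y)|\le L$ for all $y$, and $\|\widehat H^\Gamma-H^\Gamma\|_1\le\tau$.*

*Proof.* Each $x$ contributes at most one cell to $\Gamma(y)$. These events are $L$-wise independent, and their probabilities sum to at most 2. So some $y$ has $|\Gamma(y)|\ge L$ with probability at most $T2^L/L!=4^L/L!=o(1)$.

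Fix a $g$ for which this does not happen. Then $\widehat H_r^\Gamma$ has mean $H_r^\Gamma$ and variance at most $2LH_r^\Gamma/\ell$. By Cauchy–Schwarz, the expected $\ell_1$ error is at most $\sqrt{4LR/\ell}=o(\tau)$. Apply Markov's inequality. ∎

#### 4.2.1 Completeness

The honest prover answers according to $\Gamma=\{(x,j):j<T\widehat D(x)\}$. This set has size $T$ and is independent of the verifier's message.

We have $H^\Gamma=H(\widehat D)$. Also $H(\widehat D)=H(Q)$, because the map $p\mapsto(|J_r\cap[0,p)|)_r$ is affine on each interval of the partition. By Claim 4.3, the verifier rejects with probability $o(1)$.

Fix $\widehat D$, and a $g$ for which all lists have size at most $L$. The $S_i$ are then independent, and

$$\mathbb E[S]=\sum_{(x,j)\in\Gamma}v(x,j)=\sum_x\int_0^{\widehat D(x)}K(\theta)(D(x)-\theta)\,d\theta\ge\Phi(D)-\frac{N\log N}2\|\widehat D-D\|_2^2.$$

Since $\mathbb E\|\widehat D-D\|_2^2\le1/T$, the subtracted term exceeds $\tau^2/2$ with probability at most $0.01$. By (1), $S$ is more than $\tau^2/2$ below its mean with probability at most $0.01$. ∎

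#### 4.2.2 Soundness

We may assume that the prover is deterministic and that its lists are well formed. Each list may depend on all of the queries.

**The score as the prover sees it.** Given $g$, the $y_i$ are i.i.d. with law

$$\mu(y)=\frac{1-\beta}T+\frac\beta w\sum_{(x,j)\text{ over }y}D(x)w_j.$$

Condition on the message $\mathcal F=(g,y_1,\dots,y_\ell)$. This fixes the lists, and the hidden choices behind different queries remain independent. Query $i$ is a decoy with probability $(1-\beta)/(T\mu(y_i))$. It is real and came from a given cell $(x,j)$ over $y_i$ with probability $\beta D(x)w_j/(w\mu(y_i))$. Therefore

$$\bar S:=\mathbb E[S\mid\mathcal F]=\frac1\ell\sum_i\frac1{\mu(y_i)}\sum_{(x,j)\in A_i}v(x,j),$$

and (1) gives $\mathbb E(S-\bar S)^2\le\tau^4/400$.

Let $\Gamma^*$ be the set of cells of positive value. Let $\mathrm{Opt}$ be the value of $\bar S$ for the answers $\Gamma^*(y_i)$. Given $g$, it is an average of $\ell$ independent variables in $[0,w/\beta]$, each with mean $\sum_{\Gamma^*}v\le\Phi(D)\le W$. So its variance is at most $W^2/k_0$.

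By Chebyshev's inequality, with probability at least $0.99$ we have both $\mathrm{Opt}\le\Phi(D)+\tau^2$ and $S\le\bar S+\tau^2$. On this event, $S\ge\Phi(D)-3\tau^2$ implies

$$\mathrm{Reg}:=\frac1\ell\sum_i\frac1{\mu(y_i)}\sum_{(x,j)\in A_i\triangle\Gamma^*(y_i)}|v(x,j)|=\mathrm{Opt}-\bar S\le5\tau^2.\tag{2}$$

**Small regret means few wrong cells.** Call $(x,j)$ *close* if some $\theta\in I_j$ has $|D(x)-\theta|<\tau(\theta+1/N)$. Such a $\theta$ is within $2\tau(D(x)+1/N)$ of $D(x)$. So there are at most $8\tau T+2N\le9\tau T$ close cells. On any other cell, $D(x)-\theta$ has constant sign, and the lower bound on $K$ gives $|v(x,j)|\ge\tau/(20T)$.

Let $\mathrm{Err}=\frac1{(1-\beta)\ell}\sum_{i\text{ decoy}}|A_i\triangle\Gamma^*(y_i)|$. Then

$$\mathbb E[\mathrm{Err}\mid\mathcal F]=\frac1\ell\sum_i\frac{|A_i\triangle\Gamma^*(y_i)|}{T\mu(y_i)}\le\frac{20\,\mathrm{Reg}}\tau+\frac1\ell\sum_i\frac{\#\{\text{close cells over }y_i\}}{T\mu(y_i)}.$$

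The last term has expectation at most $9\tau$. By two applications of Markov's inequality, with probability at least $0.98$ that term is at most $900\tau$ and $\mathrm{Err}\le100\,\mathbb E[\mathrm{Err}\mid\mathcal F]$. Together with (2), this gives $\mathrm{Err}\le10^5\tau$.

**Conclusion.** The set $\Gamma^*$ contains every cell $(x,j)$ with $I_j$ entirely below $D(x)$, and none with $I_j$ entirely above it. Hence $|\Gamma^*|\le T+N\le 2T$ and $\|H^{\Gamma^*}-H(D)\|_1\le N/T\le\tau$.

Suppose that the events above hold, as does the event of Claim 4.3 for $\Gamma^*$. If the verifier returns $(Q,S)$ with $S\ge\Phi(D)-3\tau^2$, then

$$\|H(Q)-H(D)\|_1\le\|H(Q)-\widehat H\|_1+\mathrm{Err}+\|\widehat H^{\Gamma^*}-H^{\Gamma^*}\|_1+\tau\le(10^5+3)\tau.$$

Claim 4.1 now gives $\Delta_{RL}(D,Q)\le\sigma$. The total failure probability is at most $0.03+o(1)$. ∎

## 5 Obtaining the Potential from a Digest

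For a power of two $n$, let $E_n(\theta)=\sum_aae^{-a\theta}$, where $a$ ranges over $1,2,4,\dots,n$. For $\theta\in[0,1]$,

$$\tfrac16\min\{n,1/\theta\}\le E_n(\theta)\le2n,\qquad\theta E_n(\theta)\le\log n+1,\qquad\int_0^1E_n\le\log n+1.\tag{3}$$

The upper bounds hold term by term. For the lower bound, keep the largest $a\le\min\{n,1/\theta\}$.

### 5.1 Publishing One Number

**Proposition 5.1.** *Let $N^{0.7}\le m\le N$. There is a $W$-kernel with $W=O(N/(m\log N)+\log N)$, and a curator that uses $m$ samples and $\widetilde O(m)$ time to output a number $U$ of at most $\log N$ bits, such that $|U-\Phi(D)|\le\tau^2$ with probability $1-o(1)$.*

*Proof.* Let $n$ be the power of two in $(m/4,m/2]$, and let $d=\lfloor0.01\log_9N\rfloor$.

**The kernel.** The Laguerre polynomials $\mathcal L_r(t)=\sum_i\binom ri(-t)^i/i!$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$, and satisfy $|\mathcal L_r(t)|\le e^{t/2}$ there [Sze75, §5.1 and §7.21]. Put

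$$P(t)=\frac1{d+1}\sum_{r=0}^d\mathcal L_r(t)=\sum_{i=0}^d\binom di\frac{(-t)^i}{(i+1)!}.$$

Comparing coefficients gives $tP(t)=\mathcal L_d(t)-\mathcal L_{d+1}(t)$. It follows that

$$\int_0^\infty e^{-t}P(t)^2dt=\frac1{d+1},\qquad e^{-t}P(t)^2\le1,\qquad te^{-t}P(t)^2\le2.\tag{4}$$

For $0\le t\le1/d$ we also have $P(t)\ge1-\sum_{i\ge1}\frac1{i!(i+1)!}\ge0.4$. Define

$$K(\theta)=Ne^{-n\theta}P(n\theta)^2+dn\,e^{-n\theta}+E_n(\theta),\qquad W=\frac N{n(d+1)}+2\log N.$$

The first term of $K$ is at least $N/20$ for $\theta\le1/(dn)$. The second is at least $1/(e\theta)$ for $1/(dn)\le\theta\le1/n$. The third is at least $1/(6\theta)$ for $\theta\ge1/n$. By (3) and (4), we have $\int K\le W$, $K\le N\log N$, and

$$\theta K(\theta)\le2N/n+d+\log n+1\le W\log N.$$

So $K$ is a $W$-kernel.

**The estimator.** Write $P(t)^2=\sum_iu_it^i$. With the convention $0^0=1$, set

$$\xi(i)=Nu_i\,i!+dn\,\mathbb 1[i=0]+\sum_aa(1-a/n)^i.$$

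Then $\mathbb E\,\xi(\mathrm{Poi}(n\theta))=K(\theta)$. Since $|u_i|\,i!\le2^i\sum_r\binom dr\binom d{i-r}$, we have $\sum_i|u_i|\,i!\le9^d$. Hence $\|\xi\|_1=O(N^{1.01})$.

Let $f(X)=n^{-2}\sum_{i<X}(X-1-i)\xi(i)$. Then $f(0)=f(1)=0$, the second forward difference of $f$ is $\xi/n^2$, and $f$ is $(\|\xi\|_1/n^2)$-Lipschitz. Differentiating a Poisson expectation in its mean takes a forward difference. So $p\mapsto\mathbb Ef(\mathrm{Poi}(np))$ has value and slope zero at $0$, and second derivative $K$. It therefore equals $\varphi$.

The curator uses $\mathrm{Poi}(n)$ samples, and gives up in the event, of probability $o(1)$, that this number exceeds $m$. Without this cap the counts $X_x\sim\mathrm{Poi}(nD(x))$ are independent. So $\sum_xf(X_x)$ has mean $\Phi(D)$ and variance at most

$$\frac{\|\xi\|_1^2}{n^4}\sum_x\mathrm{Var}(X_x)=\frac{\|\xi\|_1^2}{n^3}=O(N^{-0.08})=o(\tau^4).$$

The curator clips this sum to $[0,W]$ and rounds it to a multiple of $\tau^2/2$. There are $o(N)$ possible results. Chebyshev's inequality completes the proof. ∎

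### 5.2 Publishing Samples

Now let the digest consist of samples $z_1,\dots,z_s$, where $\sqrt N\le s\le N$. The prover tags them with alleged probabilities, and the verifier counts collisions with fresh samples, as in [HR23]. Here the prover knows that every $z_i$ is a real sample. Concavity will ensure that false tags can only raise the estimate of $\Phi(D)$.

Take $K=E_n$, where $n$ is the power of two in $(N/2,N]$. By (3), this is a $W$-kernel for $W=2\log N$. Let

$$\chi(p)=\frac{\varphi(p)}p=\sum_a\int_0^1(1-e^{-apu})\,du,$$

so that $\Phi(D)=\mathbb E_{z\sim D}[\chi(D(z))]$. The function $\chi$ is increasing and concave, with $\chi(0)=0$ and $\chi\le W$. Moreover,

$$\chi'(p)=\int_0^1uK(pu)\,du\le\min\{N,W/p\}\le\frac{2W}{p+1/N}.\tag{5}$$

> **Protocol 5.2.1: Tangent Test**
>
> 1. **P:** Send a tag $\pi(x)\in[0,1]$ for each element $x$ in the digest.
> 2. **V:** Let $Z(x)=\frac1s\#\{i:z_i=x\}\cdot\chi'(\pi(x))$, with $Z=0$ outside the digest. Reject if some $Z(x)$ exceeds $Z_{\max}=W(24+N/s)$. Let $\widehat Z$ be the average of $Z$ over $k_1=\lceil3600WZ_{\max}/\tau^4\rceil$ fresh samples. Return
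> $$U=\widehat Z+\frac1s\sum_i\big(\chi(\pi(z_i))-\pi(z_i)\chi'(\pi(z_i))\big).$$

**Proposition 5.2.** *With any prover, with probability at least $0.97$ the verifier rejects or $U\ge\Phi(D)-\tau^2$. There is an honest prover, using $\widetilde O(N/\tau^4)$ samples and time, with which the verifier returns $U\le\Phi(D)+\tau^2$ with probability at least $0.97$.*

*Proof.* Let $\Phi_s=\frac1s\sum_i\chi(D(z_i))$. By Chebyshev's inequality, $|\Phi_s-\Phi(D)|\le\tau^2/3$ with probability at least $0.99$.

Fix the digest and the tags, and let $\zeta=\mathbb E_{x\sim D}Z(x)$. Over the fresh samples, concavity gives

$$\mathbb E[U]=\frac1s\sum_i\Big(\chi(\pi(z_i))+\chi'(\pi(z_i))\big(D(z_i)-\pi(z_i)\big)\Big)\ge\Phi_s.\tag{6}$$

If the verifier does not reject, then $\mathrm{Var}(U)\le Z_{\max}\zeta/k_1$.

*Soundness.* If $\zeta\le4W$, then $|U-\mathbb EU|\le\tau^2/3$ with probability at least $0.99$, and (6) gives the claim. If $\zeta>4W$, then $\widehat Z\ge\zeta/2\ge\Phi(D)$ with probability at least $0.99$. In that case we use $U\ge\widehat Z$, which follows from concavity and $\chi(0)=0$.

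*Completeness.* Let $\delta=\tau^2/(12W)$. The honest prover's tags are empirical frequencies from $O(N\log N/\delta^2)$ samples. By Chernoff bounds, with probability $1-o(1)$ every $x$ satisfies

$$|\pi(x)-D(x)|\le\delta(D(x)+1/N)\qquad\text{and}\qquad\#\{i:z_i=x\}\le6sD(x)+2\log N.$$

By (5), $\chi'\le4W/(D(x)+1/N)$ on the interval between $\pi(x)$ and $D(x)$, and $\chi'\le N$ everywhere. Hence $Z\le Z_{\max}$ and $\zeta\le4W$, and the slack in (6) is at most $4W\delta=\tau^2/3$. The three errors add up to at most $\tau^2$. ∎

## 6 Full Protocol

> **Protocol 6.1.1: Histogram Verification from a Digest**
>
> 1. **V–P:** Run Protocol 4.1.1 to obtain $(Q,S)$. Read $U$ from the digest, or obtain it by running Protocol 5.2.1 in parallel.
> 2. **V:** Reject if either part rejects or if $S<U-2\tau^2$. Otherwise output $Q$.

With the honest prover, with probability at least $0.9$ neither part rejects and $S\ge\Phi(D)-\tau^2\ge U-2\tau^2$. With any prover, except with probability $0.03$, passing Step 2 implies $S\ge\Phi(D)-3\tau^2$. By Lemma 4.2, this is a 2-message $\sigma$-histogram protocol.

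With Proposition 5.1 it proves **Theorem 1.2**. With Proposition 5.2 it uses $s$ published samples and $2k_0+k_1=O((N/s)\log^2N/\sigma^4)$ verifier samples.

**From histograms to properties.** If $\mathcal P$ is label-invariant, then $|\Delta_{SD}(Q,\mathcal P)-\Delta_{SD}(D,\mathcal P)|\le\Delta_{RL}(D,Q)$. Take $\sigma=\rho/3$, and accept if the protocol outputs a $Q$ with $\Delta_{SD}(Q,\mathcal P)\le\varepsilon_c+\sigma$. This errs with probability at most $0.2$. The final decision needs no samples or communication. Its running time depends on the property, as discussed in [HR23, Section 6.3].

**The upper bounds in Theorem 1.1 and Corollary 1.4.** We use the best of three systems.

- With no digest, $O(\sqrt N/\rho^2)$ samples suffice [CG18]. The prover describes $D$, and the verifier checks the description's distance from $\mathcal P$ and runs an identity test [VV14].
- If $m\ge N^{0.7}$, we can use Theorem 1.2. Its $\log^2N$ term is absorbed when $m\le N/\log^2N$. If $m<N^{0.7}$, the first system already meets the quadratic bound.
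- Let $s=\min\{m,\lfloor b/\lceil\log N\rceil\rfloor\}$. If $s\ge\sqrt N$, we can publish $s$ samples. Otherwise the first system already uses $\widetilde O(N/\min\{b,m\})$ samples at constant $\rho$.

## 7 The Lower Bound

Notation in this section is independent of Sections 4–6. Suppose that a proof system has $k\ge1$ at most $c$ times the minimum in Theorem 1.3, for a small absolute constant $c$. Set

$$\varepsilon=8\rho,\quad m_0=\max\{m,N^{0.7}\},\quad\lambda=\frac{2m_0}N,\quad L=\lceil3\log N\rceil,\quad h=\frac1{16L},\quad\alpha=\frac\lambda h,\quad\kappa=\frac{10k}{N\lambda}.$$

Then $\alpha=\Theta(m_0\log N/N)=o(1)$. Since $k\le N^{0.52}$, we also have $\kappa=O(N^{-0.18})$.

We will give the elements random weights. An element of weight $t$ appears $\mathrm{Poi}(t)$ times in the curator's data and $\mathrm{Poi}(\kappa t)$ times in the verifier's data.

### 7.1 The Hard Distributions

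**Matching moments.** Take three *light* nodes $\lambda$ and $\lambda_\pm=(1\pm\varepsilon)\lambda$, and *heavy* nodes $t_i=hi^2$ for $i\in[L]$. The largest node is $t_L=L/16$. Define

$$F(t)=\prod_{i=1}^L(1-t/t_i),\qquad\Pi(t)=(t-\lambda_-)(t-\lambda)(t-\lambda_+)F(t),$$

and give each node $u$ the signed weight $\omega(u)=\varepsilon^2\lambda^2/\Pi'(u)$. By Lagrange interpolation, $\sum_u\omega(u)u^r=0$ for $0\le r\le L+1$.

At the light nodes,

$$\omega(\lambda)=-\frac1{F(\lambda)},\qquad\omega(\lambda_\pm)=\frac1{2F(\lambda_\pm)},$$

and $1-4\alpha\le F\le1$ on $[0,2\lambda]$. At the heavy nodes,

$$t_i|F'(t_i)|=\prod_{j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac12.$$

Since $\lambda=o(t_1)$, it follows that

$$|\omega(t_i)|\le\frac{3\varepsilon^2\lambda^2}{t_i^2},\qquad\sum_i|\omega(t_i)|\le4\varepsilon^2\alpha^2,\qquad\sum_i|\omega(t_i)|\,t_i\le5\varepsilon^2\alpha\lambda.\tag{7}$$

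Write $\omega=B-A$, where $A$ and $B$ are its negative and positive parts. They have the same mass $1+O(\alpha)$ and the same first moment. The signs of $\omega$ alternate, so $A$ is supported on $\lambda,t_1,t_3,\dots$ and $B$ on the other nodes.

Let $\psi_j(t)=e^{-t}t^j/j!=\sum_{r\ge j}(-1)^{r-j}\binom rjt^r/r!$. Then

$$\delta:=\sum_j\Big|\sum_u\omega(u)\psi_j(u)\Big|\le3\sum_{r\ge L+2}\frac{(2t_L)^r}{r!}\le3\sum_{r\ge L+2}(e/8)^r\le N^{-3}.$$

**Pairing claims with true weights.** Below, $q$ is a claimed weight, $p$ is a true weight, and $j$ is the curator's count.

**Claim 7.1.** *There are numbers $\Gamma(q,p,j)\ge0$, for $q\in\mathrm{Supp}(A)$, $p\in\mathrm{Supp}(B)$ and $j\ge0$, such that:*

1. $\sum_p\Gamma(q,p,j)=A(q)\psi_j(q)$.
2. $\sum_{p,j}\big|\sum_q\Gamma(q,p,j)-B(p)\psi_j(p)\big|\le\delta$.
3. $\Gamma(\lambda,p,j)=0$ *unless* $p\in\{\lambda_-,\lambda_+\}$.

*Proof.* Fix $j$. View $A(q)\psi_j(q)$ as a supply at $q$, and $B(p)\psi_j(p)$ as a capacity at $p$.

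On $[0,2\lambda]$, the function $-t-\ln F(t)$ is convex and has derivative at least $1/h-1>0$. So $e^{-t}/F(t)$ is positive, increasing and convex, and hence $t^je^{-t}/F(t)$ is convex. This says that the capacities at $\lambda_-$ and $\lambda_+$ can absorb all the supply at $\lambda$. Route that supply first.

Route the remaining supply arbitrarily until supply or capacity runs out, and send any excess supply to $\lambda_-$. The total discrepancy at level $j$ is $|\sum_u\omega(u)\psi_j(u)|$. ∎

**The background.** Let $\Gamma(q,p)=\sum_j\Gamma(q,p,j)$. For heavy $q\in\mathrm{Supp}(A)$, put $\gamma(q)=\sum_p\Gamma(q,p)(p+q)$, and let $\gamma=\sum_q\gamma(q)>0$. By (7) and Claim 7.1,

$$\gamma\le5\varepsilon^2\alpha\lambda+2\lambda\cdot4\varepsilon^2\alpha^2+\delta t_L\le6\varepsilon^2\alpha\lambda.$$

On these heavy nodes define $\nu(q)=\lambda\gamma(q)/(\gamma q)$, and let $\nu=0$ elsewhere. Then

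$$\sum_q\nu(q)\,q=\lambda,\qquad\sum_q\nu(q)\le\alpha,\qquad A(q)\le\frac{\gamma(q)}q\le6\alpha\,\nu(q)\quad\text{for heavy }q.\tag{8}$$

The two priors are $\pi_{\rm yes}=(A+\nu)/Z$ and $\pi_{\rm no}=(B+\nu)/Z$, where the normalizer satisfies $1\le Z\le1+O(\alpha)$. They have a common mean $\mu=(2+o(1))\lambda$. Let $n=\lfloor N\lambda/\mu\rfloor=(1/2+o(1))N$. A weight vector $\mathbf t\in\mathbb R_{\ge0}^n$ defines the distribution $D_{\mathbf t}=\mathbf t/\|\mathbf t\|_1$ on $[n]\subseteq[N]$.

**Claim 7.2.** *There is an $\varepsilon_c$, depending only on $N,m,\rho$, for which the following holds with probability $1-o(1)$. If $\mathbf t\sim\pi_{\rm yes}^n$, then $\Delta_{SD}(D_{\mathbf t},U_N)\le\varepsilon_c$. If $\mathbf t\sim\pi_{\rm no}^n$, then $\Delta_{SD}(D_{\mathbf t},U_N)\ge\varepsilon_c+\rho$. In both cases $\|\mathbf t\|_1=(1\pm N^{-0.3})N\lambda$.*

*Proof.* Both $\sum_x\mathbf t_x$ and $\sum_x(\mathbf t_x-\lambda)_+$ have variance at most $N\lambda t_L$, and $N\lambda\ge N^{0.7}$. Chebyshev's inequality gives the bound on $\|\mathbf t\|_1$, and also

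$$\Delta_{SD}(D_{\mathbf t},U_N)=\sum_x\big(D_{\mathbf t}(x)-1/N\big)_+=\frac{\mathbb E(t-\lambda)_+}\mu\pm O(N^{-0.3}).$$

By (7), the main term under $\pi_{\rm no}$ exceeds the one under $\pi_{\rm yes}$ by

$$\frac1{Z\mu}\sum_u\omega(u)(u-\lambda)_+\ge\frac{\varepsilon\lambda/2-5\varepsilon^2\alpha\lambda}{(2+o(1))\lambda}=(2-o(1))\rho.$$

Let $\varepsilon_c$ be the main term under $\pi_{\rm yes}$, plus $\rho/4$. ∎

### 7.2 Indistinguishability

Consider three experiments. Each is repeated independently for every $x\in[n]$.

- **Yes.** Draw $q\sim\pi_{\rm yes}$. Then draw $X\sim\mathrm{Poi}(q)$ and $Y\sim\mathrm{Poi}(\kappa q)$ independently.
- **Hybrid.** Draw the triple $(q,p,X)$, giving $(q,p,j)$ probability $\big(\Gamma(q,p,j)+\mathbb 1[p=q]\,\nu(q)\psi_j(q)\big)/Z$. Then draw $Y\sim\mathrm{Poi}(\kappa p)$.
- **No.** Draw $p\sim\pi_{\rm no}$ and $X\sim\mathrm{Poi}(p)$. Draw $q$ from its Hybrid law given $(p,X)$, or set $q=\lambda$ if that law is undefined. Then draw $Y\sim\mathrm{Poi}(\kappa p)$.

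Bold letters denote the resulting vectors. In each experiment, list every $x$ exactly $\mathbf X_x$ times, shuffle the list, and give its first $m$ entries to the curator, padding if necessary. This defines $\mathsf{dig}$.

By Claim 7.1(1), the pair $(\mathbf q,\mathsf{dig})$ has the same law in Yes and Hybrid. By Claim 7.1(2), Hybrid and No are at statistical distance at most $n\delta=o(1)$.

**Lemma 7.3.** *The KL divergence of the Hybrid law of $(\mathbf q,\mathsf{dig},\mathbf Y)$ from its Yes law is*

$$O\left(\frac{k^2\varepsilon^4}N+k\varepsilon^4\alpha^2+\frac{k\log^2N}N\min\{b,m\log N\}\right).$$

*Proof.* In Yes, $\mathbf Y$ is independent of $\mathsf{dig}$ given $\mathbf q$. So the divergence equals

$$n\,\mathbb E_q\,\mathrm{KL}\big(\mathrm{Law}(Y\mid q)\,\big\|\,\mathrm{Poi}(\kappa q)\big)+I(\mathsf{dig};\mathbf Y\mid\mathbf q),\tag{9}$$

where the conditional law and the mutual information refer to Hybrid.

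**The verifier's own samples.** We bound each KL divergence by the corresponding $\chi^2$ divergence. For a Poisson mixture this is

$$\chi^2(q)=\mathbb E\exp\big(\kappa(p-q)(p'-q)/q\big)-1,$$

where $p$ and $p'$ are independent draws of the true weight given $q$.

For heavy $q$, the exponent has absolute value at most $\kappa t_L^2/h=o(1)$. So $\chi^2(q)\le2\kappa(\mathbb E|p-q|)^2/q$. Also $\mathbb E|p-q|\le\gamma(q)/(A(q)+\nu(q))$. Hence

$$\sum_{q\text{ heavy}}\pi_{\rm yes}(q)\chi^2(q)\le\sum_{q\text{ heavy}}\frac{2\kappa\gamma(q)^2}{q\,\nu(q)}=\frac{2\kappa\gamma^2}\lambda\le72\kappa\lambda\varepsilon^4\alpha^2.$$

For $q=\lambda$, Claim 7.1(3) gives $p=\lambda(1+\varepsilon\zeta)$ with $\zeta\in\{\pm1\}$. Since $A$ and $B$ have the same first moment, $|\sum_{q,p}\Gamma(q,p)(p-q)|\le\delta t_L$. The heavy $q$ contribute at most $\gamma$ to this sum in absolute value, and $A(\lambda)\ge1$. Therefore $\lambda\varepsilon|\mathbb E\zeta|\le\gamma+\delta t_L$, so $|\mathbb E\zeta|\le7\varepsilon\alpha$. This gives

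$$\chi^2(\lambda)=\cosh(\kappa\lambda\varepsilon^2)-1+(\mathbb E\zeta)^2\sinh(\kappa\lambda\varepsilon^2)=O(\kappa^2\lambda^2\varepsilon^4+\kappa\lambda\varepsilon^4\alpha^2).$$

As $\kappa\lambda=10k/N$, the first term of (9) is $O(k^2\varepsilon^4/N+k\varepsilon^4\alpha^2)$.

**The digest.** Let $\eta=6\alpha\kappa t_L=6\kappa\lambda L^2=O(k\log^2N/N)$. We claim that for each $q$, the laws of $Y$ given $(q,X=j)$, as $j$ varies, share a common part of mass at least $1-\eta$.

- If $q=\lambda$, then $p\le2\lambda$ for every $j$. So $Y=0$ with probability at least $1-2\kappa\lambda$.
- If $q$ is heavy, the triple comes from $\Gamma$ with probability $a=A(q)/(A(q)+\nu(q))$. This does not depend on $j$, by Claim 7.1(1), and $a\le6\alpha$ by (8). So the law of $Y$ dominates $(1-a)\mathrm{Poi}(\kappa q)$ plus an atom of mass $a(1-\kappa t_L)$ at zero.

We can therefore generate $\mathbf Y$ as follows. Choose a set $G$ that contains each $x$ with probability $\eta$, independently of everything else. Outside $G$, draw $\mathbf Y_x$ from a law that depends only on $\mathbf q_x$. Inside $G$, draw it from a law that depends on $(\mathbf q_x,\mathbf X_x)$.

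The coordinates of $\mathbf X$ are independent given $\mathbf q$. So, as in the proof of Shearer's inequality, for every fixed set $G$,

$$I(\mathsf{dig};\mathbf X_G\mid\mathbf q)\le\sum_{x\in G}I(\mathsf{dig};\mathbf X_x\mid\mathbf X_{<x},\mathbf q).$$

Averaging over $G$, and using data processing and the chain rule,

$$I(\mathsf{dig};\mathbf Y\mid\mathbf q)\le\eta\,I(\mathsf{dig};\mathbf X\mid\mathbf q)\le\eta\min\{b,m\log N\}.$$

The last step holds because the digest has $b$ bits, and depends on $\mathbf X$ only through a tuple in $[N]^m$. ∎

### 7.3 Proof of Theorem 1.3

Each term in Lemma 7.3 is $O(c)$ by our assumption on $k$. When $m<N^{0.7}$, the bound on the middle term follows from $k\le c\sqrt N/\rho^2$. For small enough $c$, Pinsker's inequality shows that the laws of $(\mathbf q,\mathsf{dig},\mathbf Y)$ in Yes and No are within distance $0.1$.

Let $P_{\mathbf q}$ be the honest prover for $D_{\mathbf q}$, defined arbitrarily when $D_{\mathbf q}$ is not $\varepsilon_c$-close to uniform. Run the verifier against $P_{\mathbf q}$, with digest $\mathsf{dig}$ and with the first $k$ entries of a shuffled list built from $\mathbf Y$, padding if necessary. The acceptance probability is a function of $(\mathbf q,\mathsf{dig},\mathbf Y)$.

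In Yes and in No, given the true weights, the two shuffled lists are independent i.i.d. sequences of Poisson length. For weights as in Claim 7.2, their mean lengths are $(2+o(1))m_0$ and $(10+o(1))k$. So the inputs of the curator and the verifier are jointly within distance $0.01$ of those in a real execution.

In Yes, completeness gives acceptance probability at least $2/3-0.01-o(1)$.

In No, fix a vector $\mathbf p$ as in Claim 7.2. Consider the prover that reads $\mathsf{dig}$, draws $\mathbf q$ from its conditional law given $(\mathbf p,\mathsf{dig})$, and runs $P_{\mathbf q}$. Given $\mathbf p$, the vector $\mathbf Y$ is independent of $(\mathbf q,\mathsf{dig})$, so this legitimate strategy reproduces the experiment. Soundness therefore bounds the acceptance probability in No by $1/3+0.01+o(1)$.

The two probabilities differ by more than $0.1$, a contradiction. ∎

This also completes **Theorem 1.1**, since for $m>N/\log^2N$ its bound is polylogarithmic and $k^*\ge1$. It completes **Corollary 1.4** because, for $b\le N^{2/5}$, the third term of Theorem 1.3 exceeds the first.

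### 7.4 Entropy and Support Size

Take $\varepsilon=1$, so that $\lambda_-=0$. Section 7.3 applies to any two sets of distributions that contain the yes and no instances with probability $1-o(1)$. The following statements hold with that probability.

The support size is $n=(1/2+o(1))N$ under $\pi_{\rm yes}$, and $(1/4+o(1))N$ under $\pi_{\rm no}$. In both cases every nonzero probability is at least $1/(2N)$.

By the variance bound of Claim 7.2, with an extra factor $\log^2N$, the entropy of $D_{\mathbf t}$ is $\log N-\mathbb E[t\log(t/\lambda)]/\mu+o(1)$. By (7), the entropy under $\pi_{\rm yes}$ exceeds the entropy under $\pi_{\rm no}$, up to $o(1)$, by

$$\frac1{Z\mu}\sum_u\omega(u)\,u\log\frac u\lambda=\frac{(1+o(1))\lambda+O(\alpha\lambda\log(1/\alpha))}{(2+o(1))\lambda}=\frac12+o(1).$$

So the bound of Theorem 1.3, with $\rho=1/8$, holds for verifying the entropy to within $1/5$ of a bit, and for verifying the support size to within $N/10$.
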